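# SHARP MEMORY BOUNDS FOR ROBUST LEAST-SQUARES WITH EXPONENTIAL FORGETTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many real numbers must be stored to solve, on-line, the regularized robust least-squares problem of Sayed, Nascimento, and Cipparrone with unstructured uncertainty and exponential forgetting. An implementation may be nonlinear and time-varying, but it must update its state continuously and be accurate on every data stream. With $n$ unknowns, one symmetric matrix of order $n+1$ suffices if either the forgetting or the uncertainty is absent. When both are present, no exact finite-dimensional recursion exists. For small $\varepsilon$, we find the least state dimension that yields relative accuracy $\varepsilon$ in the cost, up to absolute constants, for all $n$ and all forgetting factors. If a guaranteed cost must also be reported and the effective window is at least $1/\varepsilon$, then, for a fixed model and $\varepsilon\to0$, the storage of $(1+o(1))\ln^2(1/\varepsilon)/(2\pi^2)$ such matrices is necessary and sufficient.

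**Key words.** Least-squares, robustness, min-max, forgetting factor, state dimension, exponential sums.

**AMS subject classifications.** 41A46, 65F20, 90C47, 93E24.

## 1. INTRODUCTION.

The regularized least-squares cost

$$x^\top Qx+(Ax-b)^\top W(Ax-b),\qquad x\in\mathbb R^n, \tag{1.1}$$

depends on the data $Z=[A\;\;b]$ only through the Gram matrix $Z^\top WZ$. This matrix has

$$\nu=(n+1)(n+2)/2$$

free entries, however many rows have been observed. Recursive least-squares with a forgetting factor rests on this fact.

Sayed, Nascimento, and Cipparrone [1] account for uncertain data by minimizing instead

$$F(x)=x^\top Qx+\max_{\|y\|\le\phi(x)}(Ax-b+Hy)^\top W(Ax-b+Hy), \tag{1.2}$$

where $Q>0$, $W\ge0$, and $\phi\ge0$ is convex. Their criterion adds regularization and weighting to those of [2, 3]. They reduce it to a scalar search over regularized least-squares problems, and they point to on-line use as a motivation. Each value of the scalar, however, calls for a different weighting matrix, and the right value depends on rows that have not yet arrived. This raises the question of how much of the past an on-line solution has to keep.

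Earlier work supplies algorithms. The unweighted solution can be updated through the SVD [4]. An approximate recursion appears in [5], and an exponentially weighted variant in [6]. The filter of [7] solves a one-step min-max problem at each instant. For ordinary ridge regression, the least dimension of an exact continuous state is determined in [8]. We know of no earlier lower bound on memory for the weighted robust criterion.

We answer the question for $H=I$ and a forgetting factor $\gamma=e^{-1/T}$, for any fixed $Q$ and $\phi\not\equiv0$. The answer covers all implementations whose state is updated continuously and whose cost is within a factor $1+\varepsilon$ of optimal on every data stream. Write $L=\ln(1/\varepsilon)$ and let $\varepsilon$ be small.

First, the least state dimension is, up to absolute constants,

$$n^2\Big(1+L\min\Big\{L,\ \ln\big(1+\sqrt{T/(nL)}\big)\Big\}\Big). \tag{1.3}$$

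In particular, no exact finite-dimensional recursion exists, even for $n=1$.

Second, suppose that the estimate must come with a guaranteed cost of the same accuracy. For fixed $\{n,Q,\phi\}$ and $T\ge1$, the least dimension is then

$$\nu\,\frac{2LU-U^2}{2\pi^2}+O(L^{7/4}),\qquad U=\min\{L,\ln T\}. \tag{1.4}$$

Both upper bounds are attained by a buffer of recent rows together with a bank of ordinary Gram matrices that have different forgetting factors.

The tools have a long history. Logarithmic and squared-logarithmic counts govern the numerical rank of Cauchy and Hankel matrices [9, 10], and the storage needed for linear sums with slowly decaying weights [11, 12]. Exponential sums for $1/t$ are studied in [13]. The tapered node distribution used below, and the associated rate $e^{-\pi\sqrt{2d}}$ with $d$ nodes, are familiar from rational approximation; see [14] and its references. The use of Borsuk's theorem against continuous encodings follows [15]. Our contribution is a reduction, in both directions, between the nonlinear min-max problem and a scalar approximation problem. It preserves the leading constant in (1.4) and gives the joint dependence on $n$ and $T$ in (1.3). The longer arguments are placed in the appendices.

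## 2. PROBLEM FORMULATION.

Rows $z_i=\mathrm{col}\{a_i,b_i\}\in\mathbb R^{n+1}$ arrive one at a time, with no restriction on their size or number. With $\bar x=\mathrm{col}\{x,-1\}$, the residual of row $i$ is $z_i^\top\bar x$. At time $N$, the row $z_{N-j}$ has *age* $j$. Let $F_N$ be the cost (1.2) of the first $N$ rows with

$$H=I,\qquad W=\mathrm{diag}\{\gamma^{N-1},\dots,\gamma,1\},\qquad \gamma=e^{-1/T},\quad 0<T<\infty. \tag{2.1}$$

The matrix $Q>0$ and the convex function $\phi:\mathbb R^n\to[0,\infty)$, $\phi\not\equiv0$, are fixed and known. For example, $\phi(x)=\eta\|x\|+\eta_b$ describes the uncertainties $\|\delta A\|\le\eta$, $\|\delta b\|\le\eta_b$ [1, Sec. 2.1].

An *implementation of dimension $D$* is a recursion

$$s_N=f_N(s_{N-1},z_N),\qquad x_N=g_N(s_N),\qquad s_N\in\mathbb R^D,$$

with $s_0$ fixed, $f_N$ continuous, and $g_N$ arbitrary. Some regularity of $f_N$ is needed, since otherwise the whole past could be packed into the digits of one real number.

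The implementation is *$\varepsilon$-accurate* if $F_N(x_N)\le(1+\varepsilon)\min F_N$ for all streams and all $N$. It is *$\varepsilon$-certified* if $s_N$ also determines a number $v_N$ with

$$F_N(x_N)\le v_N\le(1+\varepsilon)\min F_N. \tag{2.2}$$

Let $D(\varepsilon)\le D_c(\varepsilon)$ be the least dimensions in the two cases.

We use one result from [1]. Define

$$C(r,\rho)=\max_{\|y\|\le\rho}(r+Hy)^\top W(r+Hy).$$

This function is continuous, and it is convex and even in $r$. Suppose that $\omega=\|H^\top WH\|>0$, and put $\Omega=W^{1/2}HH^\top W^{1/2}/\omega$. The multiplier formula of [1, Secs. 3.2–3.3], written with $\lambda=\omega/\mu$, is

$$C(r,\rho)=\inf_{0<\mu<1}\Big[\frac{\omega\rho^2}{\mu}+r^\top W^{1/2}(I-\mu\Omega)^{-1}W^{1/2}r\Big]. \tag{2.3}$$

Under (2.1), with the entries of $r$ indexed by age, it becomes

$$C(r,\rho)=\inf_{0<\mu<1}\Big[\frac{\rho^2}{\mu}+\sum_{j\ge0}\frac{\gamma^jr_j^2}{1-\mu\gamma^j}\Big]. \tag{2.4}$$

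Hence, if $r'$ and $r''$ have disjoint supports,

$$C(r'+r'',\rho)\ge C(r',\rho)+r''^\top Wr''. \tag{2.5}$$

**2.1. A Special Case: One Gram Matrix Suffices.** If $\gamma=1$, then $C(r,\rho)=(\|r\|+\rho)^2$, so $Z^\top Z$ determines $F$. If $\phi\equiv0$, or if the uncertainty is matched to the weights through $H=W^{-1/2}$, then $Z^\top WZ$ determines $F$. Each of these excluded cases has an exact recursion of dimension $\nu$.

**2.2. A Special Case: Small Residuals.** Assume (2.1) and $r_0=0$, and put

$$h(j)=\frac{\gamma^j}{1-\gamma^j},\qquad j\ge1.$$

Letting $\mu\to1$ in (2.4) gives

$$C(r,\rho)\le\rho^2+\sum_{j\ge1}h(j)r_j^2,\qquad\text{with equality if }\sum_{j\ge1}h(j)^2r_j^2\le\rho^2. \tag{2.6}$$

Indeed, under the last condition the bracket in (2.4) has a nonpositive derivative on $(0,1)$. This is the singular case of [1].

Since $h(j)\approx T/j$ for $j\ll T$, robustness here turns exponential forgetting into hyperbolic forgetting. Both lower bounds exploit this effect.

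## 3. SOLUTION OF THE MEMORY PROBLEM.

We first construct an implementation, and then show what the state of any other implementation must reveal.

**3.1. The Approximation Problem.** In (2.3), the multiplier and the weights are coupled through the function $1/(1-u)$. A sum of powers separates them, because $(\mu w)^p=\mu^pw^p$. We use the convention $0^0=1$.

LEMMA 3.1 (Sums of Powers). *Let $\delta>0$ be smaller than an absolute constant, let $\Lambda=\ln(1/\delta)$, and let $t_0\ge\delta$. There is a function $P(u)=\sum_{l=1}^dc_lu^{p_l}$, with real $c_l$ and $p_l\ge0$, such that*

$$P(u)>0,\qquad\Big|\frac1{P(u)}-(1-u)\Big|\le\delta\qquad(0\le u\le e^{-t_0}). \tag{3.1}$$

*It can be chosen to satisfy either of the following bounds, with absolute implied constants:*

*(a) $d=O\big(1+\Lambda\ln(1+1/t_0)\big)$.*

*(b) $d\le(2\Lambda U_0-U_0^2)/(2\pi^2)+O(\Lambda^{7/4})$, provided $t_0=e^{-U_0}\le1$.*

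*Proof.* See Appendix A. $\square$

**3.2. A Bank of Gram Matrices.** Let $\delta=\varepsilon/4$ and $0<\mu<1-\delta$. Denote the bracket in (2.3) by $\Phi(\mu)$, and let $\omega_i\in[0,1]$ be the eigenvalues of $\Omega$. Form $\widetilde\Phi(\mu)$ by replacing some or all of the factors $1/(1-\mu\omega_i)$ by $P(\mu\omega_i)$. A factor is replaced only if $(1-\delta)\omega_i\le e^{-t_0}$.

By (3.1), every factor then lies between $1/(1+\delta-\mu\omega_i)$ and $1/(1-\delta-\mu\omega_i)$. Therefore

$$\frac1{1+\delta}\,\Phi\Big(\frac\mu{1+\delta}\Big)\le\widetilde\Phi(\mu)\le\frac1{1-\delta}\,\Phi\Big(\frac\mu{1-\delta}\Big).$$

Thus a small change of multiplier absorbs the error, even though $P$ need not have small relative error near $u=1$.

Put $\widetilde F(x,\mu)=x^\top Qx+\widetilde\Phi(\mu)$, with $r=Z\bar x$ and $\rho=\phi(x)$. Then

$$F(x)\le(1+\delta)\widetilde F(x,\mu),\qquad\inf\widetilde F\le\frac{\min F}{1-\delta}.$$

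Choose $(x,\mu)$ so that $\widetilde F$ is within the factor $(1+\varepsilon)(1-\delta)/(1+\delta)>1$ of its infimum. If the infimum is zero, it is attained at the minimizer of $F$, so the choice is always possible. With $v=(1+\delta)\widetilde F(x,\mu)$ we obtain

$$F(x)\le v\le(1+\varepsilon)\min F. \tag{3.2}$$

Taking $t_0=\delta$, replacing all factors, and using Lemma 3.1(b) proves the following statement about the general criterion (1.2).

THEOREM 3.2 (Compression). *For all sufficiently small $\varepsilon$ there are $d\le L^2/(2\pi^2)+O(L^{7/4})$ exponents $p_l\ge0$, depending only on $\varepsilon$, with the following property. For any data $Z$, any $W\ge0$, and any $H$ with $\omega>0$, the number $\omega$ and the matrices*

$$Z^\top W^{1/2}\Omega^{p_l}W^{1/2}Z,\qquad l=1,\dots,d,$$

*determine, for every $Q>0$ and convex $\phi\ge0$, a pair $(x,v)$ that satisfies (3.2).* $\square$

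Under (2.1) we have $\Omega=W$, and these matrices can be updated recursively. More generally, keep the latest $J\ge0$ rows, take $t_0=\max\{\delta,J/T\}$, and replace only the factors of age at least $J$. Then

$$\widetilde F(x,\mu)=x^\top Qx+\frac{\phi^2(x)}\mu+\sum_{j<J}\frac{\gamma^j(z_{N-j}^\top\bar x)^2}{1-\mu\gamma^j}+\sum_{l=1}^dc_l\mu^{p_l}\,\bar x^\top R_l(N)\bar x,$$

where $z_i=0$ for $i\le0$, $R_l(0)=0$, and

$$R_l(N)=\gamma^{1+p_l}R_l(N-1)+\gamma^{(1+p_l)J}z_{N-J}z_{N-J}^\top.$$

The update is continuous and involves neither $Q$ nor $\phi$. Consequently,

$$D_c(\varepsilon)\le(n+1)J+\nu d. \tag{3.3}$$

**3.3. What the State Must Reveal.** A certified implementation reports only one cost at a time. Future rows can nevertheless make it disclose the cost of any chosen $x$.

LEMMA 3.3. *Suppose that two streams of equal length bring an $\varepsilon$-certified implementation to the same state. Append $K\ge n$ zero rows to each, and let $F$ and $F'$ be the resulting costs. Then $F(x_0)\le(1+\varepsilon)F'(x_0)$ for every $x_0$.*

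*Proof.* Replace $n$ of the appended rows by rows whose residuals are the entries of $M(x-x_0)$. Call the new costs $F^M$ and $F'^M$. Both streams produce the same certificate, so $\min F^M\le(1+\varepsilon)\min F'^M$. By (2.5),

$$F^M(x)\ge F(x)+\gamma^KM^2\|x-x_0\|^2,\qquad F^M(x_0)=F(x_0).$$

Since $F$ is continuous and nonnegative, $\min F^M\to F(x_0)$ as $M\to\infty$. The same holds for $F'$. $\square$

By (2.6), these costs are sums of past data against the kernel $h(j+K)$. Varying the delay $K$ produces a Cauchy matrix, whose inverse is estimated in Appendix B.

**3.4. Statement of the Result for Certified Estimates.** The two arguments give the same leading term.

THEOREM 3.4 (Sharp Constant). *Consider the model (2.1), with $Q>0$ and with $\phi\ge0$ convex and not identically zero. For $T\ge1$, put $U=\min\{L,\ln T\}$. As $\varepsilon\to0$,*

$$D_c(\varepsilon)=\frac{(n+1)(n+2)}{4\pi^2}\,(2LU-U^2)+O(L^{7/4}),$$

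*uniformly in $T$, with constants that depend on $\{n,Q,\phi\}$. In particular, if $T\ge1/\varepsilon$, then $D_c(\varepsilon)=(1+o(1))\,\nu L^2/(2\pi^2)$.*

*Proof.* For the upper bound, use (3.3) with $J=1$ and Lemma 3.1(b). Here $\Lambda=L+O(1)$ and $U_0=U+O(1)$. The lower bound is proved in Appendix C. $\square$

**3.5. Estimates Alone, and Arbitrary Windows.** Dropping the certificate does not change the order of the memory. The next result also covers short windows and is uniform in $n$.

THEOREM 3.5 (Order in All Regimes). *Consider the model (2.1), with $Q>0$ and $\phi\ge0$ convex. Let $\phi(x_0)>0$, and put $\chi=x_0^\top Qx_0/\phi^2(x_0)$. There are absolute constants $c,c'>0$, and a number $\varepsilon_0>0$ depending only on $\chi$, such that for all $n\ge1$, $T>0$, and $0<\varepsilon\le\varepsilon_0$,*

$$c\,n^2\Delta\le D(\varepsilon)\le D_c(\varepsilon)\le c'n^2\Delta,$$

*where*

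$$\Delta=1+L\min\Big\{L,\ \ln\big(1+\sqrt{T/(nL)}\big)\Big\}.$$

*Proof.* Put $\tau=T/n$, and apply (3.3) with Lemma 3.1(a) in three ways.

1. The choice $J=0$ gives dimension $O(n^2L^2)$.
2. If $\tau\ge L$, take $J=\lceil nL\rceil$. Then $t_0\ge L/\tau$, and the dimension is $O\big(n^2L\ln(1+\tau/L)\big)$. Note that $\ln(1+\tau/L)\le2\ln(1+\sqrt{\tau/L})$.
3. If $\tau<L$, take $J=\lceil n\sqrt{L\tau}\rceil$. Then $t_0\ge\sqrt{L/\tau}$, and the dimension is $O\big(n^2(1+\sqrt{L\tau})\big)$.

Together these give the upper bound. The lower bound is proved in Appendix D. $\square$

For $T\le nL$, the memory is thus of order $n^2+n^{3/2}\sqrt{TL}$. This is unbounded as $\varepsilon\to0$, which gives the following consequence.

COROLLARY 3.6 (No Exact Recursion). *For every $n\ge1$, $0<\gamma<1$, $Q>0$, and convex $\phi\ge0$ that is not identically zero, no finite-dimensional implementation with continuous updates returns the minimizer of $F_N$ on all streams.* $\square$

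## 4. CONCLUDING REMARKS.

Exponential forgetting and unstructured uncertainty can each be handled with one Gram matrix. Together they require a memory that grows with the accuracy. For long windows and certified estimates, no continuous nonlinear recursion improves on a bank of Gram matrices, even in the leading constant.

The results count real state variables. They do not address word length or the arithmetic cost of the output map, and the lower bounds use rows of arbitrarily large size. We have not determined the leading constant of $D(\varepsilon)$, or that of $D_c(\varepsilon)$ for fixed $T$.

## Appendix A. Construction of the sums of powers.

Write $u=e^{-t}$ and $\kappa(t)=1/(1-e^{-t})$, so that $\max\{1,1/t\}\le\kappa(t)\le1+1/t$. It suffices to construct $P$ with

$$|P(e^{-t})-\kappa(t)|=O(\delta)\,\kappa^2(t),\qquad t\ge t_0. \tag{A.1}$$

To see this, run the construction with $\delta$ divided by a large absolute constant. This changes $\Lambda$ by $O(1)$ and makes the error at most $\delta\kappa^2/4$. Since $\delta\kappa\le2$ for $t\ge\delta$, we get $P\ge\kappa/2$ and $|1/P-1/\kappa|\le\delta/2$. The point $u=0$ follows by continuity.

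**A.1. Dyadic compression and part (a).** Interpolate $p\mapsto e^{-pt}$ at $q$ Chebyshev nodes of $[a,2a]$. For all $t\ge0$, the error is at most

$$2(a/4)^q\,t^qe^{-at}/q!\le2\cdot4^{-q}.$$

Hence the Laplace transform of a positive measure of mass $m$ on $[a,2a]$ is uniformly within $2m4^{-q}$ of a combination of $q$ exponentials.

Truncate $\kappa=\sum_{j\ge0}e^{-jt}$ after $\lceil\Lambda/t_0\rceil$ terms. The error is at most $\delta\kappa$, which proves (a) when $t_0\ge1$. When $t_0<1$, keep the terms with $j<\Lambda$. The other exponents lie in $O(\ln(1+1/t_0))$ dyadic intervals and have total mass at most $1+\Lambda/\delta$. Compressing each interval with $q=O(\Lambda)$ proves (a).

**A.2. Part (b).** We first isolate the pole of $\kappa$. With $v=1-u$, the binomial series gives

$$\frac vt=\int_0^1(1-v)^s\,ds=1-\sum_{k\ge1}g_kv^k,\qquad g_k\ge0,\quad\sum_kg_k=1.$$

Thus $\kappa=1/t+\sum_kg_kv^{k-1}$. Let $M=\lceil\Lambda\rceil$, and substitute this expression into the right side of $\kappa=\sum_{j<M}u^j+u^M\kappa$. The terms with $k>M$ contribute at most $(uv)^M\le4^{-M}$. Therefore

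$$\kappa(t)=(\text{a polynomial in }u\text{ of degree}<2M)+\frac{e^{-Mt}}t+O(\delta). \tag{A.2}$$

It remains to approximate $e^{-Mt}/t$.

Put $V=\min\{\Lambda,U_0+2\sqrt\Lambda\}$ and $K=\lceil\Lambda^{1/4}\rceil$. Divide the real line into $I_-=(-\infty,0)$, equal subintervals $I_1,\dots,I_K$ of $[0,V]$, and $I_+=(V,\infty)$. Let $\sigma_k$ be the left endpoint of $I_k$. For each of these intervals define

$$\zeta_I(s)=\frac1{\sqrt\pi}\int_Ie^{-(s-\sigma)^2}d\sigma,\qquad f_I(t)=\int_{\mathbb R}\zeta_I(s)\,e^{s-te^s}ds.$$

The $\zeta_I$ sum to one, so the $f_I$ sum to $1/t$. For real $s$ and $b$,

$$\zeta_I(s)\le e^{-\mathrm{dist}(s,I)^2},\qquad|\zeta_I(s+ib)|\le e^{b^2}\zeta_I(s),$$

$$e^V\zeta_{I_+}(s)+\sum_ke^{\sigma_k}\zeta_{I_k}(s)\le\frac1{\sqrt\pi}\int_{\mathbb R} e^{\sigma-(s-\sigma)^2}d\sigma=e^{s+1/4}. \tag{A.3}$$

*The interval $I_+$.* If $V=\Lambda$, then (A.3) gives $f_{I_+}(t)\le e^{1/4}\delta/t^2$. Otherwise, split the integral at $s=U_0+\sqrt\Lambda$. For $t\ge e^{-U_0}$ this gives

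$$f_{I_+}(t)\le\big(e^{-\Lambda}+\exp(-e^{\sqrt\Lambda})\big)/t\le2\delta/t.$$

In both cases $f_{I_+}$ can be dropped.

*The interval $I_-$.* The function $f_{I_-}$ is the Laplace transform of $\zeta_{I_-}(\ln p)\,dp$. This measure has mass $O(1)$, of which $O(\delta)$ lies beyond $p=e^{2\sqrt\Lambda}$. Drop that part. Multiplication by $e^{-Mt}$ moves the rest to $[M,M+e^{2\sqrt\Lambda}]$, which is covered by $O(\sqrt\Lambda)$ dyadic intervals. By Sec. A.1, $O(\Lambda^{3/2})$ exponentials give error $O(\delta)$.

*The intervals $I_k$.* We use the following bound [16, Thm. 5.1]. Suppose that $w$ is analytic for $|\mathrm{Im}\,s|<a$, tends to zero uniformly at infinity in this strip, and satisfies $\int|w(s+ib)|\,ds\le B$ for $|b|<a$. Then the infinite trapezoidal rule with step $\ell$ has error at most $2B/(e^{2\pi a/\ell}-1)$.

Take $a=\pi/2-1/\Lambda$, so that $\cos a\ge1/(2\Lambda)$. Apply the rule to $f_{I_k}$ with the step $\ell_k$ defined by

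$$2\pi a/\ell_k=\Lambda-\sigma_k+2\ln\Lambda.$$

By (A.3), the errors sum to at most

$$O(\delta\Lambda^{-2})\int_{\mathbb R}e^{2s-te^s/(2\Lambda)}ds=O(\delta/t^2).$$

Now discard the nodes at distance more than $2\sqrt\Lambda$ from $I_k$. Since $e^{s-te^s}\le1/t$ and $\ell_k=O(1)$, the total additional error is $O(Ke^{-4\Lambda}/t)$. Each remaining node contributes one exponential in $t$. As $1/\ell_k=(\Lambda-\sigma_k)/\pi^2+O(\ln\Lambda)$, their number is at most

$$\sum_{k=1}^K\Big(1+\frac{V/K+4\sqrt\Lambda}{\ell_k}\Big)=\frac{2\Lambda V-V^2}{2\pi^2}+O\Big(\frac{\Lambda^2}K+K\Lambda^{3/2}\Big).$$

Multiplication by $e^{-Mt}$ increases neither the error nor the number of terms. Since $0\le V-U_0\le2\sqrt\Lambda$, combining the pieces with (A.2) proves (A.1) with the count in (b). $\square$

## Appendix B. Bounds for a Cauchy matrix.

For $0<t_1<\dots<t_d$ define

$$\alpha_l=e^{-t_l},\quad\theta_l=1-\alpha_l^2,\quad\Gamma_{kl}=\frac{\sqrt{\theta_k\theta_l}}{1-\alpha_k\alpha_l},\quad\Pi_k=\prod_{l\ne k}\frac{1-\alpha_k\alpha_l}{|\alpha_k-\alpha_l|}. \tag{B.1}$$

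Let $\psi(s)=\ln\coth(|s|/2)$.

LEMMA B.1. *The matrix $\Gamma$ is positive definite, its entries lie in $(0,1]$, and*

$$|(\Gamma^{-1})_{kl}|\le\Pi_k\Pi_l,\qquad\lambda_{\min}(\Gamma)\ge\frac1{d\max_k\Pi_k^2}, \tag{B.2}$$

$$\ln\Pi_k\le\sum_{l\ne k}\big[t_l+\psi(\ln t_k-\ln t_l)\big]. \tag{B.3}$$

*Moreover, if real points $s_l$ are at mutual distance at least $\ell$, then*

$$\sum_{l\ne k}\psi(s_k-s_l)\le\frac{\pi^2}{2\ell}. \tag{B.4}$$

*Proof.* Cauchy's determinant formula gives

$$\det\Gamma=\prod_{k<l}\frac{(\alpha_k-\alpha_l)^2}{(1-\alpha_k\alpha_l)^2},$$

and likewise for every principal minor. Hence $\Gamma$ is positive definite and $(\Gamma^{-1})_{kk}=\Pi_k^2$. Its diagonal entries equal one, which bounds the other entries. The estimates (B.2) follow from the Cauchy–Schwarz inequality and from $\|\Gamma^{-1}\|\le\mathrm{tr}\,\Gamma^{-1}$.

Because $(1-e^{-x})/x$ is decreasing, for $t>t'$ we have

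$$\frac{1-e^{-t-t'}}{e^{-t'}-e^{-t}}\le e^{t'}\,\frac{t+t'}{t-t'}.$$

This proves (B.3). Finally, $\psi$ decreases on $(0,\infty)$ and has integral $\pi^2/4$ there. The sum in (B.4) is therefore at most $2\sum_{j\ge1}\psi(j\ell)\le\pi^2/(2\ell)$. $\square$

In the next two appendices we also use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a finite-dimensional normed space into a Euclidean space of smaller dimension takes the same value at some pair $Y,-Y$.

## Appendix C. The lower bound for certified estimates.

In this appendix, constants may depend on $\{n,Q,\phi\}$ but not on $T$, and $L$ is large.

**C.1. Choice of ages.** Put $L'=L-10\ln L$. Consider those of the points

$$\sigma=L'-\pi\sqrt{2i},\qquad i=1,2,\dots,$$

that lie in $[2\ln L,\ U-10\ln L]$. This condition reads $L-U\le\pi\sqrt{2i}\le L-12\ln L$, so their number $d$ satisfies

$$\frac{2LU-U^2}{2\pi^2}-O(L\ln L)\le d\le L^2. \tag{C.1}$$

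We shall prove that $D_c(\varepsilon)\ge\nu(d-1)$, and may assume $d\ge2$.

To each point associate the integer $\lceil Te^{-\sigma}\rceil$. List these integers in increasing order as $j_1,\dots,j_d$, put $t_l=j_l/T$, and use the notation (B.1). Since $Te^{-\sigma}\ge L^{10}$, each $\ln(1/t_l)$ is within $L^{-10}$ of its point $\sigma$.

Consecutive points $\sigma'<\sigma''$ satisfy $(L'-\sigma')^2-(L'-\sigma'')^2=2\pi^2$. Their distance is therefore at least $\pi^2/(L'-\sigma')$ before rounding, and at least $\pi^2/(L'-\sigma'+1)$ after it. For large $L$ it follows that

$$j_1\ge\nu+n,\qquad j_{l+1}-j_l\ge\nu,\qquad t_l\le2/L^2.$$

Fix $k$, with associated point $\sigma$. By (B.4), the points within $3\ln L$ of $\sigma$ contribute at most $(L'-\sigma+3\ln L+1)/2$ to the $\psi$-terms of (B.3). Each other point contributes $O(L^{-3})$, and $\sum_lt_l\le2$. Hence $\Pi_k^2=O(L^3e^{L'-\sigma})$. Since $\theta_k\ge t_k\ge e^{-\sigma}$,

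$$\Pi_k^2/\theta_k=O(L^{-7}/\varepsilon). \tag{C.2}$$

**C.2. A family of streams.** Choose points $x_0,\dots,x_{\nu-1}$ at which $\phi>0$ and for which the matrices $\bar x_i\bar x_i^\top$ form a basis of the symmetric matrices. This is possible because a nonzero polynomial cannot vanish on the nonempty open set $\{\phi>0\}$.

For a $d\times\nu$ array $Y$, put

$$\beta_l=\frac{(1-\alpha_l)\theta_l}{\alpha_l^2},\qquad G_i(u)=\sum_{l=1}^d\frac{\beta_l\alpha_lY_{li}}{1-\alpha_lu}.$$

Restrict $Y$ to the subspace on which $G_i(1)=0$ for all $i$. It has dimension $\nu(d-1)$. Subtracting $G_i(1)$ term by term shows that $G_i(u)=-(1-u)\sum_l\theta_lY_{li}/(1-\alpha_lu)$ on this subspace. Hence

$$G_i(\alpha_k)=-\frac{\sqrt{\theta_k}}{1+\alpha_k}\sum_l\Gamma_{kl}\sqrt{\theta_l}\,Y_{li}. \tag{C.3}$$

When $\max|Y_{li}|=1$, define a stream of length $j_d+\nu$ as follows. Its row of age $j_l+i$ is

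$$\sqrt{c_1\beta_l(1+Y_{li})/d}\ \ \bar x_i,\qquad1\le l\le d,\quad0\le i<\nu,$$

and all its other rows are zero.

Append $K\ge n$ zero rows. Since $h(j_l+i+K)\le\alpha_l/(1-\alpha_l)$,

$$\beta_lh(j_l+i+K)^2\le2,\qquad\beta_lh(j_l+i+K)\le\theta_l/\alpha_l\le1.$$

For a sufficiently small constant $c_1>0$, the equality condition in (2.6) therefore holds at every chosen point $x_m$. The cost at $x_m$ equals

$$x_m^\top Qx_m+\phi^2(x_m)+\frac{c_1}d\sum_i(\bar x_i^\top\bar x_m)^2\sum_l\beta_l(1+Y_{li})\,h(j_l+i+K), \tag{C.4}$$

and this quantity is $O(1)$.

**C.3. The contradiction.** Suppose that an $\varepsilon$-certified implementation has dimension less than $\nu(d-1)$. Its state at time $j_d+\nu$ is continuous in $Y$. Hence some pair $Y,-Y$ with $\max|Y_{li}|=1$ gives the same state.

By Lemma 3.3, applied in both directions, the values (C.4) for $Y$ and $-Y$ differ by $O(\varepsilon)$. The fixed matrix $[(\bar x_i^\top\bar x_m)^2]$ is invertible, being the Gram matrix of a basis. Therefore

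$$\sum_l\beta_lY_{li}\,h(j_l+i+K)=O(d\varepsilon)\qquad\text{for all }i\text{ and all }K\ge n.$$

For $K=j_k-i$, the left side is $\alpha_kG_i(\alpha_k)$. Thus $G_i(\alpha_k)=O(d\varepsilon)$ for all $i$ and $k$. Inverting (C.3), and using (B.2) and (C.2), gives

$$|Y_{li}|\le O(d\varepsilon)\sum_k\frac{\Pi_l\Pi_k}{\sqrt{\theta_l\theta_k}}=O(d^2L^{-7})=O(L^{-3}).$$

This contradicts $\max|Y_{li}|=1$ for large $L$. Together with (C.1), it proves the lower bound in Theorem 3.4. $\square$

## Appendix D. The lower bound for estimates alone.

**D.1. A criterion for the ages.** Put $\tau=T/n$ and $m=\lceil n/2\rceil$. Given positive integers $q_1<\dots<q_d$, let $j_l=nq_l$. For each $0\le i<m$, apply (B.1) to the nodes

$$t_{li}=(j_l+i/2)/T,\qquad l=1,\dots,d,$$

and call the results $\alpha_{li}$, $\theta_{li}$, $\Gamma^{(i)}$, $\Pi_{li}$. Put $\Pi=\max\Pi_{li}$ and $\theta_*=1-e^{-2q_1/\tau}$.

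LEMMA D.1. *If $D(\varepsilon)<dn^2/4$, then*

$$(\chi+2)\,\varepsilon\,d^4\,\Pi^4\,\theta_*^{-2}\,e^{2(q_d-q_1)/\tau}\ge1. \tag{D.1}$$

*Proof.* We remove the variation of $x^\top Qx$ and $\phi(x)$ by working near $x_0$. For a positive integer $M$, write $x=x_0+\xi/M$, where $\xi=(\xi',\xi'')\in\mathbb R^m\times\mathbb R^{n-m}$. Divide all residuals by $\phi(x_0)$ and all costs by $\phi^2(x_0)$. Every affine function of $\xi$ is the normalized residual of a unique row, which depends linearly on that function.

Let $Y=(Y_{li})$ be a $d\times m$ array of affine functions of $\xi''$. These arrays form a space of dimension $dm(n-m+1)\ge dn^2/4$, with the norm

$$\|Y\|^2=\max_{\|v\|\le1}\sum_{l,i}Y_{li}(v)^2.$$

Associate with $Y$ the stream of length $j_d+m$ whose row of age $j_l+i$ has normalized residual

$$\sqrt{\beta_{li}}\,\big(\xi'_i+Y_{li}(\xi'')\big),\qquad\beta_{li}=\frac{\theta_{1i}^{3/2}\theta_{li}^{1/2}}{\alpha_{1i}\alpha_{li}},$$

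and whose other rows are zero. For each $M$, the Borsuk–Ulam theorem gives $Y^M$ of norm one such that $Y^M$ and $-Y^M$ lead to the same state. Along a subsequence, $Y^M\to Y$. Choose $v$ attaining the norm of $Y$ and put $y_{li}=Y_{li}(v)$, so that $\sum y_{li}^2=1$.

*A common estimate.* Fix $k\in\{1,\dots,d\}$ and append $j_k$ rows to both streams. Let $n-m$ of them have as normalized residuals the entries of $M(\xi''-v)$, and let the others be zero. The two streams yield the same estimate, with coordinates $\xi^M$.

Let $r(\xi')$ have the entry $\sqrt{\beta_{li}}(\xi'_i+y_{li})$ at age $j_k+j_l+i$ and zeros elsewhere. Define the convex function

$$f(\xi')=\chi+C(r(\xi'),1).$$

At a fixed point $(\xi',v)$, the normalized costs of the two streams tend to $f(\xi')$ and $f(-\xi')$, respectively. Hence both costs at $\xi^M$ have upper limit at most $(1+\varepsilon)\inf f$.

By (2.5), the appended rows then force $(\xi^M)''\to v$, and the earlier rows force $(\xi^M)'$ to stay bounded. Let $\xi^*$ be a limit point of $(\xi^M)'$. Using (2.5) again, together with continuity, we obtain $f(\pm\xi^*)\le(1+\varepsilon)\inf f$. Convexity now gives

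$$f(0)-\inf f\le\varepsilon f(0). \tag{D.2}$$

*The gain from moving away from zero.* Since $\gamma^{j_k+j_l+i}=\alpha_{ki}\alpha_{li}$,

$$g_{li}:=\beta_{li}\,h(j_k+j_l+i)=\frac{\theta_{1i}^{3/2}}{\theta_{ki}^{1/2}}\,\frac{\alpha_{ki}}{\alpha_{1i}}\,\Gamma^{(i)}_{kl}\le\theta_{1i}\le1.$$

Also $h(j_k+j_l+i)\le1/\theta_{1i}$, so $\beta_{li}h(j_k+j_l+i)^2\le1$. By (2.6),

$$f(\xi')\le\chi+1+\sum_{l,i}g_{li}(\xi'_i+y_{li})^2,$$

with equality at $\xi'=0$. In particular, $f(0)\le\chi+2$. Minimizing the right side and using (D.2), we find

$$(\chi+2)\varepsilon\ge\sum_i\frac{\big(\sum_lg_{li}y_{li}\big)^2}{\sum_lg_{li}}\ge\frac{\theta_*^2}d\,e^{-2(q_d-q_1)/\tau}\sum_i\Big(\sum_l\Gamma^{(i)}_{kl}y_{li}\Big)^2.$$

The array $y$ does not depend on $k$, so we may sum over $k=1,\dots,d$. By (B.2), the resulting sum of squares is at least $(d\Pi^2)^{-2}$. This gives (D.1). $\square$

**D.2. Choice of ages.** We give three choices that violate (D.1) once $\varepsilon$ is small in terms of $\chi$.

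1. For any $\tau$, take $d=1$ and $q_1=\lceil\tau\rceil$.
2. For $\tau\le L$, take $d=B=\lfloor\sqrt{L\tau}/200\rfloor$ and $q_l=l$, provided $B\ge1$.
3. For $\tau>L$, take $B=\lfloor L/200\rfloor$, $b_1=\lfloor\log_2(\tau/L)\rfloor$, and $b_0=\max\{0,b_1-\lfloor L/8\rfloor\}$. Let the $q_l$ be the numbers $2^bp$ with integers $B\le p<2B$ and $b_0\le b\le b_1$.

For the first choice, $\Pi=1$ and $\theta_*\ge1-e^{-2}$. The left side of (D.1) is then at most $2(\chi+2)\varepsilon$.

For the other two choices, $B\le L/200$, $d\le L^2$, and $q_{l+1}/q_l\ge1+1/(2B)$. Hence

$$\ln(t_{l+1,i}/t_{li})\ge\ln\big(1+1/(3B)\big)\ge1/(4B).$$

The sum $\sum_lt_{li}$ is at most $2B^2/\tau$ for the second choice and at most $4B^2/L$ for the third. In both cases it is at most $L/10^4$. By (B.3) and (B.4),

$$4\ln\Pi+2(q_d-q_1)/\tau\le8\pi^2B+6L/10^4\le0.4L.$$

Next, $q_1/\tau\ge1/L$ for the second choice, and $q_1/\tau\ge2^{-L/8-1}B/L$ for the third. Thus $\theta_*^{-2}=O(L^22^{L/4})$. The left side of (D.1) is therefore $(\chi+2)\,O(L^{10}e^{-0.4L})$, with an absolute implied constant. It is less than one for small $\varepsilon$.

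It follows that $D(\varepsilon)\ge dn^2/4$ for each choice. When $\tau\le L$, the better of the first two has $d$ at least a constant multiple of $1+\sqrt{L\tau}$, which is at least $\Delta$. When $\tau>L$, the third has

$$d=B\big(1+\min\{b_1,\lfloor L/8\rfloor\}\big),$$

which is again at least a constant multiple of $\Delta$. This completes the proof of Theorem 3.5. $\square$
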